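# Identifying Misreporting Without Unmanipulated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who are paid according to reported features can change those features or simply lie about them. Zapzalka et al. [1] identify the rate of lying when an unmanipulated dataset is available, agents misreport in one direction and at random, and there is no hidden confounding. We show that comparing strategic agents with one another can replace these requirements. In their model, we give a necessary and sufficient condition for identification, which can hold even if every agent lies. We then allow two-sided, outcome-dependent misreporting together with hidden confounding from an $r$-dimensional family. Suppose that outcomes are discrete and that $K$ agents, each with $q$ unknown misreporting probabilities, are observed in $J$ strata. With no unmanipulated data, all misreporting rates are generically identifiable if $Kq<(K-r)J$, and generically not if $Kq>(K-r)J$. We also give root-$N$ estimators and quantify the variance cost of having no trusted agent.

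## 1 Introduction

When a model allocates resources, the organizations that supply its inputs have reason to influence them. *Genuine modification* changes a feature, whereas *misreporting* changes only its record. An auditor needs to tell the two apart.

Our running example, taken from [1], is Medicare Advantage, where insurers receive more for enrollees with recorded diagnoses. A false diagnosis has no effect on mortality. Theorem 1 of [1] uses this fact to recover the misreporting rate, by comparing the apparent effect of a diagnosis in an insurer's data with its effect in Traditional Medicare. That argument requires the reference data to be correct, although they too may be miscoded [3]. It requires misreporting to be unrelated to the outcome, although an insurer reviewing old charts knows who has died. It also excludes unrecorded causes of both disease and death, such as frailty.

In this work, we use agents as references for each other. An agent carries its reporting rule into every covariate stratum, while a stratum carries its causal mechanism to every agent. Each agent–stratum pair supplies one equation. The number of equations therefore grows as a product, while the number of unknowns grows as a sum. The main difficulty is to prove that these nonlinear equations have only one solution, and in particular that misreporting common to all agents cannot pass for a change in the mechanism.

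We make three contributions. (1) We characterize identifiability in the model of [1], with or without unmanipulated data (Theorem 1). This contains the main theorem of [1]. (2) Our principal result is a sharp threshold for generic identification when all agents may misreport, in both directions and depending on the outcome, and there is hidden confounding (Theorem 2). (3) We give asymptotically normal estimators and compute the cost of lacking a trusted agent (Theorem 3).

## 2 Related Work

**Strategic Misreporting.** Chang et al. [2] rank agents by their propensity to game, but only partially identify its level. Zapzalka et al. [1] obtain the level using unmanipulated data. We adopt their estimand and their use of a causal descendant.

**Misclassified Treatments.** Lewbel [4] and Yanagi [5] identify error rates using a variable that shifts the true treatment but leaves both its effect and the error rates unchanged. The linear equation behind Theorem 1 is in their spirit, but our strata may change the effect and our agents may change the error rates.

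Closest to our work are Kasahara and Shimotsu [6]. In our terms, they identify agent-specific, two-sided error rates from two agents and two strata without validation data. The odds-ratio condition in Theorem 1 is their Assumption 2. They require both means $E[Y\mid X^*=x,C]$ to be the same across agents, and errors to be mean-independent of the outcome. Theorem 1 drops the first requirement, and Theorem 2 drops both. For outcome-related errors, Ura [7] gives bounds, and Nguimkeu et al. [8] give local identification in a parametric model with exclusion restrictions.

**Hidden Confounding and Generic Identification.** Our examples of confounding come from polynomial selection models [9] and identification through heteroscedasticity [10]. We use generic identifiability in the almost-everywhere sense of [11]. The idea that a redundant constraint turns local uniqueness into global uniqueness is familiar from rigidity theory [12].

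## 3 Preliminaries

**Setup.** There are $K\ge2$ agents, indexed by $A$. A unit has covariates $C$, a binary true feature $X^*$, a binary report $X$, and an integrable outcome $Y$. We observe $(A,C,X,Y)$. Write $P_a$ for the law given $A=a$, and $s_a(c)=P_a(X^*=0\mid c)$. An unmanipulated dataset, if there is one, counts as an agent known to be honest.

**Definition 1 (Misreporting Rate).** $\mathrm{MR}_a=P_a(X^*=0\mid X=1)$.

A quantity is *identifiable* if it has the same value in every model that satisfies the stated assumptions and generates the observed law.

**Assumptions.** We maintain the following throughout.

**Assumption 1 (Overlap).** The laws of $C$ under the $P_a$ are mutually absolutely continuous, and $0<s_a(c)<1$.

The next two assumptions describe the model of [1]. There, random misreporting is encoded in the causal graphs and used in the proofs.

**Assumption 2 (Upward Random Misreporting).** $X\ge X^*$, and $P_a(X=1\mid X^*=0,Y,C)=\alpha_a<1$.

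**Assumption 3 (Unconfounded, Shared Effects).** For every agent, $Y=Y(X^*)$ and $(Y(0),Y(1))\perp X^*\mid C$. The effect $\theta(c)=E_a[Y(1)-Y(0)\mid c]$ does not depend on $a$.

For Theorem 2, $C$ takes $J$ values and $Y$ takes $L\ge2$ values. Assumptions 2 and 3 are replaced by two weaker ones.

**Assumption 4 (Reporting Rules).** There are functions with $\alpha_a(y)+\beta_a(y)<1$ such that
$$P_a(X=1\mid X^*=0,y,c)=\alpha_a(y),\qquad P_a(X=0\mid X^*=1,y,c)=\beta_a(y).$$
Each agent's rule belongs to a known class below, with $q_a$ free probabilities.

| Class | Restriction | $q_a$ |
|---|---|---|
| Honest | $\alpha_a=\beta_a=0$ | $0$ |
| Upward, outcome-blind | $\alpha_a$ constant, $\beta_a=0$ | $1$ |
| Outcome-blind | $\alpha_a,\beta_a$ constant | $2$ |
| Upward | $\beta_a=0$ | $L$ |
| Unrestricted | none | $2L$ |

**Assumption 5 (Shared Confounding).** For unknown functions $\Gamma_1,\dots,\Gamma_J\in\mathcal V$,
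$$\operatorname{Cov}_a(X^*,Y\mid c)=\Gamma_c(s_a(c)).$$
Here $\mathcal V$ is a known $r$-dimensional space of real-analytic functions on $(0,1)$. It contains $\Gamma_0(s)=s(1-s)$ and no nonzero affine function. If every agent's class imposes $\beta_a=0$, the only affine function that we need to exclude is $s\mapsto s$.

**Examples.** In each example, the baseline outcome $b_a(c)$ may vary freely with the agent and the stratum.

1. *No hidden confounder.* Assumption 3 gives $\Gamma_c=\theta(c)\Gamma_0$, so $r=1$.

2. *Selection on hidden frailty.* Let $U$ be uniform on $(0,1)$ given $(A,C)$, let $X^*=1\{U>s_a(c)\}$, and let $E_a[Y(x)\mid u,c]=b_a(c)+h_x(u,c)$. Then
$$\Gamma_c(s)=s\int_s^1h_1(u,c)\,du-(1-s)\int_0^sh_0(u,c)\,du.$$
If the $h_x$ are polynomials in $u$ of degree at most $k$, then $\Gamma_c$ is $\Gamma_0$ times such a polynomial, so $r=k+1$. Frailty both confounds and modifies the effect.

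3. *Additive modification.* Let $U$ have an arbitrary law given $C$, shared by all agents. Suppose that $P_a(X^*=1\mid u,c)=f(u,c)+k_a(c)$ and $E_a[Y\mid X^*,u,c]=b_a(c)+\theta(c)X^*+h(u,c)$. Then $\Gamma_c=\theta(c)\Gamma_0+\operatorname{Cov}(f,h\mid c)$. This gives $r=2$ and is admissible for upward rules.

## 4 Identifying Misreporting Rates

Section 4.1 removes the unmanipulated dataset, Section 4.2 treats the general model, and Section 4.3 studies variance. All proofs are in Appendix A.

### 4.1 Removing the unmanipulated dataset

Define the observable functions
$$p_a(c)=P_a(X=0\mid c),\qquad d_a(c)=E_a[Y\mid c]-E_a[Y\mid X=0,c],$$
and the unknown constants $w_a=1/(1-\alpha_a)$.

**Lemma 1 (Comparing two agents).** Under Assumptions 1–3, $d_a=\theta\,(1-w_ap_a)$. For any agents $a,b$,
$$d_a-d_b=w_b\,d_ap_b-w_a\,d_bp_a,\qquad \mathrm{MR}_a=(w_a-1)\frac{P_a(X=0)}{P_a(X=1)}.\tag{1}$$

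Whether (1) can be solved depends on the true odds $R_a=s_a/(1-s_a)$.

**Theorem 1 (Identifiability).** Under Assumptions 1–3, all misreporting rates are identifiable if $\{\theta(C)\ne0\}$ has positive probability and either

(i) some agent is known to be honest, or

(ii) for some $a,b$, the ratio $R_a/R_b$ is not almost everywhere constant on $\{\theta\neq0\}$.

In case (ii), put $W=(-d_bp_a,\ d_ap_b)^\top$. For any positive weight $\gamma(C)$ that makes the expectations finite,
$$(w_a,w_b)^\top=E[\gamma WW^\top]^{-1}E[\gamma W(d_a-d_b)].\tag{2}$$

Conversely, suppose that the condition fails and that $\alpha_a>0$ for every agent not known to be honest. Then none of those agents' rates is identifiable.

Theorem 1 of [1] is contained in case (i): it assumes an honest agent and a nonzero average of $\theta$. Case (ii) shows that differences in genuine modification can take the place of the honest agent, unless they amount to constant shifts in log-odds.

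### 4.2 Outcome-dependent misreporting and hidden confounding

A *population* consists of the functions $\Gamma_c$ and, for each $(a,c)$, a strictly positive law of $(X^*,Y)$ satisfying Assumption 5. Populations form an open subset of a Euclidean space of dimension $rJ+KJ(2L-2)$; see Appendix A.3. "Almost every" refers to Lebesgue measure. A model consists of a population, reporting rules, and stratum weights $P_a(c)$.

**Theorem 2 (Identification threshold).** Let Assumptions 1, 4 and 5 hold, and let $Q=\sum_aq_a\ge1$.

(a) Suppose that
$$\max_aq_a<J\qquad\text{and}\qquad Q<(K-r)J.$$
For almost every population, and simultaneously for all reporting rules and stratum weights, every rule $(\alpha_a,\beta_a)$ and every $\mathrm{MR}_a$ is identifiable.

(b) Suppose that $\max_aq_a>J$ or $Q>(K-r)J$. Fix any rules whose free probabilities are positive. For almost every population and almost all stratum weights, some $\mathrm{MR}_a$ takes a continuum of values among observationally equivalent models.

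(c) In the remaining boundary cases, for almost every population, at most countably many collections of rules are compatible with the observed law.

Identification in (a) is global, and the competing models need not be generic. The exceptional set does not depend on the rules, so no choice of rules within the classes can defeat it.

For example, take five insurers with unrestricted rules, a binary outcome, and no trusted data, so that $Q=20$. Six strata suffice without hidden confounding. With frailty entering linearly ($r=2$), seven suffice and six do not.

Both theorems can be applied within levels of discrete covariates that agents do target. If all rules are outcome-blind, part (a) also covers any $Y\in[0,1]$. Replacing $Y$ by a Bernoulli$(Y)$ draw preserves Assumptions 4 and 5.

**Approach.** The corrected report
$$X^\dagger=\frac{X-\alpha_a(Y)}{1-\alpha_a(Y)-\beta_a(Y)}$$
satisfies $E_a[X^\dagger\mid X^*,Y,C]=X^*$. Hence
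$$\operatorname{Cov}_a(X^\dagger,Y\mid c)=\Gamma_c\big(1-E_a[X^\dagger\mid c]\big),\qquad \mathrm{MR}_a=\frac{E_a[\alpha_a(Y)(1-X^\dagger)]}{P_a(X=1)}.\tag{3}$$
We minimize the sum of squared empirical residuals of the $KJ$ covariance equations and substitute the minimizer into the formula for $\mathrm{MR}_a$. The search runs over a compact parameter set with the truth in its interior, allowing negative $\alpha_a,\beta_a$. The arguments of $\Gamma_c$ are confined to a compact subinterval of $(0,1)$ whose interior contains all $s_a(c)$.

### 4.3 The variance cost of having no trusted agent

Suppose that we have $N$ independent observations. For the second statement below, let $K=2$, let $C$ be finite, and let $E[Y^2]<\infty$. Define
$$\sigma_{ac}^2=\operatorname{Var}_a\Big(Y-\frac{(1-X)(Y-E_a[Y\mid X=0,c])}{p_a(c)}+\theta(c)w_a(1-X)\ \Big|\ c\Big),$$
$$V_c=\frac{(1-s_2(c))^2\sigma_{1c}^2}{P(A=1,C=c)}+\frac{(1-s_1(c))^2\sigma_{2c}^2}{P(A=2,C=c)}.$$
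Assume $V_c>0$. Measure norms and angles of functions of $c$ using the weights $\theta^2(1-s_1)^2(1-s_2)^2/V_c$, and let $\varphi$ be the angle between $R_1$ and $R_2$.

**Theorem 3 (Variance).**

(a) In the setting of Theorem 2(a), for almost every population, the estimator based on (3) is $\sqrt N$-consistent and asymptotically normal.

(b) In the setting of Theorem 1(ii), the sample version of (2), with weights converging in probability to $1/V_c$, satisfies
$$\sqrt N(\hat w_1-w_1)\xrightarrow{d}\mathcal N\Big(0,\frac{w_1^2}{\|R_1\|^2\sin^2\varphi}\Big).$$
If $w_2$ is known and held fixed in the regression, the limiting variance is $w_1^2/\|R_1\|^2$.

Not knowing the second agent's rule thus multiplies the variance by $1/\sin^2\varphi$. The cost is small when the agents' true odds vary differently across strata.

## 5 Conclusion

Misreporting rates can be recovered even when all available data are manipulated. With enough agents and strata, this remains true under two-sided, outcome-dependent misreporting and structured hidden confounding.

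**Limitations and Broader Impacts.** Theorem 2 is a generic statement for discrete outcomes, and it leaves uniqueness on the boundary open. It needs a covariate that the rules do not depend on and a correctly specified space $\mathcal V$. Estimates may be imprecise near exceptional populations, and we report no experiments. A positive rate does not establish intent, so estimates should be used to guide audits.

## Appendix A: Main Proofs

### A.1 Proof for Lemma 1

By Assumption 2, the units with $X=0$ are a random fraction $1/w_a$ of those with $X^*=0$. Thus $s_a=w_ap_a$ and $E_a[Y\mid X=0,c]=E_a[Y\mid X^*=0,c]$. Assumption 3 gives
$$E_a[Y\mid c]=E_a[Y\mid X^*=0,c]+\theta(c)(1-s_a(c)),$$
so $d_a=\theta(1-w_ap_a)$. It follows that $d_a(1-w_bp_b)=d_b(1-w_ap_a)$, which is the first identity in (1). The second follows from $P_a(X^*=0,X=1)=P_a(X^*=0)-P_a(X=0)$. ∎

### A.2 Proof for Theorem 1

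**Step 1: Sufficiency.** Lemma 1 gives
$$W=\theta(1-s_a)(1-s_b)\,(-R_a/w_a,\ R_b/w_b)^\top.\tag{4}$$
Under (ii), the two components are linearly independent functions. Then $E[\gamma WW^\top]$ is invertible, and (1) yields (2). Under (i), some $w_b$ is known to equal $1$. In either case one $w_b$ is determined. Since $d_bp_a\neq0$ on $\{\theta\ne0\}$, equation (1) then determines every $w_a$ and every $\mathrm{MR}_a$.

**Step 2: Necessity.** If $\theta=0$ almost everywhere, set $k_a=0$ for agents known to be honest and $k_a=1$ for the others. Otherwise both (i) and (ii) fail, so there are constants $k_a>0$ such that $k_aR_a$ does not depend on $a$ on $\{\theta\ne0\}$.

For small $\epsilon>0$, define $\tilde X^*$ from $X^*$ by relabeling each unit with $(X^*,X)=(0,1)$ as truly positive, independently with probability $\epsilon k_a/\alpha_a$. The observed variables are unchanged. Assumptions 1 and 2 hold with
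$$\tilde s_a=(1-\epsilon k_a)s_a,\qquad \tilde\alpha_a=\frac{\alpha_a-\epsilon k_a}{1-\epsilon k_a}.$$
The conditional mean of $Y$ among true negatives is unchanged. Therefore
$$E_a[Y\mid\tilde X^*=1,c]-E_a[Y\mid\tilde X^*=0,c]=\frac{d_a}{1-\tilde s_a}=\frac{\theta}{1+\epsilon k_aR_a},$$
which does not depend on $a$.

Set $\tilde Y(\tilde X^*)=Y$, and draw the other potential outcome $\tilde Y(x)$ independently from $P_a(Y\in\cdot\mid\tilde X^*=x,C)$. Given $(C,\tilde X^*)$, the pair has a product law that does not involve $\tilde X^*$, so Assumption 3 holds. The new misreporting rate is $(1-\epsilon k_a/\alpha_a)\mathrm{MR}_a$, which differs from $\mathrm{MR}_a$ for each agent not known to be honest. ∎

### A.3 Notation and lemmas for Theorem 2

We use Sard's theorem, Hall's marriage theorem, the constant rank theorem, and two elementary facts.

**(F1)** A nonzero analytic function on a connected open set has a null zero set. Hence analytic vector-valued functions that are linearly independent at one point are so almost everywhere.

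**(F2)** If one can choose independent vectors, one from the span of each of $E_1,\dots,E_k$, then one can choose them from $E_1,\dots,E_k$ themselves. This follows from multilinearity of the exterior product.

**Tables.** A *table* is a pair $T=(t,n)$ of real vectors indexed by outcome values, with $\sum_yn_y=1$. Entries may be negative. The true table of a *cell* $i=(a,c)$ has
$$t_y=P_a(X^*=0,Y=y\mid c),\qquad n_y=P_a(Y=y\mid c).$$
Its observed table has $X$ in place of $X^*$. Put
$$s=\sum_yt_y,\qquad m=\sum_yyn_y,\qquad\kappa=sm-\sum_yyt_y.$$
For a true table, $\kappa=\operatorname{Cov}_a(X^*,Y\mid c)$.

Fix two outcome values, and let $z$ consist of $s$, $n$, and the entries $t_y$ at the other $L-2$ values. The two omitted entries are determined by $\sum t_y$ and $\sum yt_y$. Thus $(z,\kappa)$ are analytic coordinates on tables with $0<s<1$, and $z$ ranges over a convex open set $Z$ of dimension $2L-2$.

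Let $T(\Gamma,z)$ be the table with coordinates $(z,\Gamma(s))$, and let $S_\Gamma=\{T(\Gamma,z):z\in Z\}$. A point
$$\omega=((\Gamma_c),(z_i))\in\Omega=\mathcal V^J\times Z^{KJ}$$
has tables $T_i=T(\Gamma_c,z_i)$. Populations are the points whose tables satisfy $0<t_y<n_y$.

**Rules.** For vectors $g=(u,v)$ with all $v_y>0$, define $gT=(vt+un,\ n)$, with entrywise products. These maps form a group. A reporting rule sends true tables to observed tables through $g=(\beta,1-\alpha-\beta)$. Let $G_a$ be the $q_a$-dimensional subgroup for agent $a$'s class. It has $u=0$ for upward classes, has constant $u,v$ for outcome-blind classes, and is trivial for honest agents.

**Roots.** Given tables $O_i$ and $\xi=((g_a),(\tilde\Gamma_c))\in\prod_aG_a\times\mathcal V^J$, define
$$F_i(\xi)=\kappa(g_aO_i)-\tilde\Gamma_c(s(g_aO_i))$$
whenever $0<s(g_aO_i)<1$. Call $\xi$ a *$B$-root* if $F_i(\xi)=0$ for all $i\in B$, and a *root* if this holds for all cells.

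Every model compatible with the observed tables supplies a root, consisting of its inverse rules and its functions $\Gamma_c$. If $O_i=h_aT_i$, then $g_a\mapsto g_ah_a$ is a bijection from roots for $(O_i)$ to roots for $(T_i)$. It therefore suffices to count roots for the true tables, which do not depend on the rules.

The true tables have the *trivial root* $(\mathrm{id},(\Gamma_c))$. At this root, the derivative of a cell's equation in the direction $(\dot u,\dot v,\dot\Gamma)$ is
$$\dot F=\sum_y\big(m-y-\Gamma'(s)\big)(\dot v_yt_y+\dot u_yn_y)-\dot\Gamma(s).\tag{5}$$

**Lines.** For distinct outcomes $y,y'$, let $\zeta=(\mathbf 1_y-\mathbf 1_{y'})/(y-y')$. Along the line
$$T_x=(t+xs\zeta,\ n+x\zeta),\qquad x\in\mathbb R,\tag{6}$$
$s$ is fixed, $m$ increases by $x$, and $\kappa$ is fixed. Thus $S_\Gamma$ contains this line whenever it contains $T$.

**Lemma 2 (Outcome dependence is detectable).** Let $\Gamma,\tilde\Gamma\in\mathcal V$. Suppose that $g=(u,v)$ maps a nonempty open subset of $S_\Gamma$ into $S_{\tilde\Gamma}$. Then $u$ and $v$ are constant, and $\tilde\Gamma(u+vs)=v\Gamma(s)$ on an interval.

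*Proof.* Fix $y\neq y'$, and put $\delta=\langle v,\zeta\rangle$ and $\varepsilon=\langle u,\zeta\rangle$. Along (6), $s(gT_x)$ is affine in $x$ with slope $\delta s+\varepsilon$. Also, $\kappa(gT_x)$ is quadratic in $x$ with leading coefficient $\delta s+\varepsilon$.

Suppose that $(\delta,\varepsilon)\neq(0,0)$, and shrink the open set so that $\delta s+\varepsilon\ne0$ on it. The identity $\kappa(gT_x)=\tilde\Gamma(s(gT_x))$ shows that $\tilde\Gamma$ is quadratic on an interval. By analyticity, $\tilde\Gamma''$ is a constant $k$. Comparing second derivatives gives $k(\delta s+\varepsilon)=2$ throughout the open set. Since $s$ varies there, $\delta=0$ and $k\varepsilon=2$.

Thus $\delta=0$ for every pair, so $v$ is constant. The hypothesis now reads
$$\tilde\Gamma(vs+\langle u,n\rangle)-v\Gamma(s)=m\langle u,n\rangle-\sum_yyu_yn_y$$
on an open set of $(s,n)$. Differentiating in $s$, and then in $n$ along $\zeta$, gives $v\varepsilon\tilde\Gamma''=0$. If $\varepsilon\neq0$, the previous paragraph makes this quantity $2v>0$, a contradiction. Hence $u$ is constant as well, and the right side of the display vanishes. ∎

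**Lemma 3 (Gradients span).** For almost every $\Gamma\in\mathcal V$, the functionals (5), as $T$ ranges over $S_\Gamma$, span the dual of the tangent space of $G_a\times\mathcal V$.

*Proof.* Suppose that a direction makes (5) vanish on all of $S_\Gamma$. Along (6), the coefficient of $x^2$ is $s\langle\dot v,\zeta\rangle+\langle\dot u,\zeta\rangle$. It vanishes for every $s$ and every pair of outcomes, so $\dot u$ and $\dot v$ are constant. Equation (5) becomes
$$\dot\Gamma=\dot v\Gamma-(\dot u+\dot vs)\Gamma'.$$
It remains to show that the map $(\dot u,\dot v)\mapsto(\dot u+\dot vs)\Gamma'$ is injective modulo $\mathcal V$, on the constant directions allowed by $G_a$.

This map takes values in a fixed finite-dimensional space and depends linearly on $\Gamma$. By (F1), it is enough to check $\Gamma=\Gamma_0$. There,
$$(\dot u+\dot vs)(1-2s)=2\dot v\Gamma_0+\dot u-(\dot v+2\dot u)s.$$
By Assumption 5, this lies in $\mathcal V$ only if $\dot u=\dot v=0$. For upward classes $\dot u=0$, so only $s\notin\mathcal V$ is needed. ∎

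**Lemma 4 (No common rescaling).** Suppose that $q_a<J$. For almost every $(\Gamma_1,\dots,\Gamma_J)$, the identity is the only constant $(u,v)\in G_a$ with the following property: for every $c$, some $\tilde\Gamma_c\in\mathcal V$ satisfies $\tilde\Gamma_c(u+vs)=v\Gamma_c(s)$ on an interval.

*Proof.* The property requires the interval $I=(0,1)\cap(u,u+v)$ to be nonempty. By analyticity, each function $x\mapsto\Gamma_c((x-u)/v)$ then agrees on all of $I$ with a member of $\mathcal V$.

Fix a constant $(u,v)\ne(0,1)$ in $G_a$ with $I\neq\emptyset$. We have
$$v^2\Gamma_0((x-u)/v)=\Gamma_0(x)+(2u+v-1)x-u(u+v).$$
Because $v>0$, the affine remainder is nonzero, and it is a multiple of $x$ when $u=0$. By Assumption 5 and analyticity, this function does not agree on $I$ with a member of $\mathcal V$.

Take a basis $\phi_1=\Gamma_0,\phi_2,\dots,\phi_r$ of $\mathcal V$. We can then choose $x_0,\dots,x_r\in I$ such that the linear functional
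$$\ell_{u,v}(\Gamma)=\det\big[\phi_1(x_j),\dots,\phi_r(x_j),\Gamma((x_j-u)/v)\big]_{j=0}^r$$
is nonzero at $\Gamma_0$. The same points work throughout a neighborhood of $(u,v)$.

If a pair in this neighborhood has the stated property, then $\ell_{u,v}(\Gamma_c)=0$ for every $c$. The first coefficient of each $\Gamma_c$ is thus a smooth function of $(u,v)$ and its other $r-1$ coefficients. Such tuples lie in a smooth image of a manifold of dimension at most $q_a+J(r-1)<Jr$, which is a null set. Countably many neighborhoods cover all the pairs under consideration. ∎

### A.4 Proof for Theorem 2

Let $\nu=Q+rJ$ be the dimension of $\xi$. We first show that suitable sets of $\nu$ cells leave countably many roots. We then use a spare cell to eliminate the false ones, and finally prove the converse.

**Step 1: Expressing roots as fibers.** For a set $B$ of cells, define the analytic map
$$\Psi_B\big((g_a),(\Gamma_c),(z_i)_{i\in B}\big)=\big(g_a^{-1}T(\Gamma_c,z_i)\big)_{i=(a,c)\in B}.$$
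Its fiber over a collection of tables is in bijection with their $B$-roots. Since $\Psi_B(gh,\Gamma,z)=h^{-1}\Psi_B(g,\Gamma,z)$, neither its rank at $(g,\Gamma,z)$ nor the cardinality of the fiber through that point depends on $g$.

Let $DF_B$ be the matrix with rows (5), for $i\in B$. At $g=\mathrm{id}$, a direction lies in $\ker D\Psi_B$ exactly when $g_aT_i$ and $T(\Gamma_c,z_i)$ have the same derivative for all $i\in B$. In the coordinates $(z,\kappa)$, the $z$-components determine $\dot z_i$ uniquely, and the $\kappa$-component says that $\dot F_i=0$. Therefore
$$(\dot\xi,\dot z)\mapsto\dot\xi\quad\text{is an isomorphism from }\ker D\Psi_B\text{ onto }\ker DF_B.\tag{7}$$

**Step 2: Choosing the cells.** Assume that $\max_aq_a\le J$ and $Q\le(K-r)J$. Join each of agent $a$'s $q_a$ coordinates to all cells of that agent. Join each of stratum $c$'s $r$ coordinates to all cells of that stratum.

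A set $\mathcal A$ of agents and a set of $j$ strata together meet $|\mathcal A|J+j(K-|\mathcal A|)$ cells. The excess of these cells over their coordinates is
$$\Big(1-\frac jJ\Big)\sum_{a\in\mathcal A}(J-q_a)+\frac jJ\Big((K-r)J-\sum_{a\in\mathcal A}q_a\Big)\ge0.$$
Hall's theorem matches the $\nu$ coordinates to a set $B$ of distinct cells. Under the hypotheses of (a), the excess is a positive integer unless both sets are empty. In that case, $B$ can be chosen to avoid any one prescribed cell.

Choose each $\Gamma_c$ as in Lemma 3. As $z_i$ varies, the span of row $i$ of $DF_B$ contains the coordinate functional matched to $i$. By (F2), the square matrix $DF_B$ is nonsingular for some choice of the $z_i$. By (F1), it is nonsingular for almost every $\omega$.

**Step 3: Countably many roots.** The domain and target of $\Psi_B$ both have dimension $\nu(2L-1)$. By Steps 1 and 2, $\Psi_B$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null.

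By Sard's theorem, almost every point maps to a regular value. The fiber over a regular value is discrete, hence countable. Its cardinality does not depend on $g$, so almost every $\omega$ has countably many $B$-roots. This proves (c).

**Step 4: Eliminating false roots.** Assume the hypotheses of (a). Fix a cell $i=(a,c)$ and choose $B$ with $i\notin B$. For a candidate $\xi$, consider
$$f_\xi(z)=\kappa\big(g_aT(\Gamma_c,z)\big)-\tilde\Gamma_c\big(s(g_aT(\Gamma_c,z))\big).$$
This function is analytic on its open domain.

Let $E_i$ be the set of $\omega$ having a root $\xi$ for which $f_\xi$ is not identically zero near $z_i$. On the open set of pairs $(\omega,\xi)$ where all equations are defined, being a root is a closed condition. Having some nonzero derivative of $f_\xi$ at $z_i$ is an open condition. Thus $E_i$ is the projection of a $\sigma$-compact set and is measurable.

Fix every coordinate of $\omega$ except $z_i$. For almost every such choice there are countably many $B$-roots, and they do not depend on $z_i$. For each of them, apply (F1) on each component of the domain of $f_\xi$. The points where $f_\xi$ vanishes without vanishing nearby form a null set. Every root is a $B$-root, so Fubini's theorem shows that $E_i$ is null.

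Now take $\omega$ outside all the $E_i$ and outside the exceptional sets of Lemma 4, and let $\xi$ be any root. In every cell $(a,c)$, the map $g_a$ sends an open subset of $S_{\Gamma_c}$ into $S_{\tilde\Gamma_c}$. By Lemma 2, $g_a$ is constant in $y$ and has the property in Lemma 4. Hence $g_a=\mathrm{id}$. Then $\tilde\Gamma_c=\Gamma_c$ on an interval, and so everywhere.

The trivial root is therefore the only one. Whatever the true rules are, the observed law determines them and the true tables, and hence every $\mathrm{MR}_a$. This proves (a).

**Step 5: Constructing equivalent models.** For (b), let $B$ contain all cells. By (F1) and Step 1, for almost every $\omega$ the rank of $\Psi_B$ is maximal, and therefore constant, near $(\mathrm{id},\omega)$. By the constant rank theorem and (7), every vector in $\ker DF_B$ is tangent to a curve of roots through the trivial root.

Let $h_a=(\beta,\lambda)$ be the true rule of agent $a$, where $\lambda=1-\alpha-\beta$. A nearby root defines a model with tables $g_aT_i$ and rules $h_ag_a^{-1}$. This model is valid because the true tables and free probabilities are positive. It has the same observed law.

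For $g_a=(u,v)$, its false-positive probability is $1-\beta-\lambda(1-u)/v$, whose derivative is $\lambda(\dot u+\dot v)$. The mass $M_{ac}=P_a(X^*=0,X=1\mid c)=\sum_y\alpha_yt_y$ therefore has derivative
$$\dot M_{ac}=\sum_y\Big[\big((1-\beta_y)\dot v_y+\lambda_y\dot u_y\big)t_y+\alpha_y\dot u_yn_y\Big].\tag{8}$$
The derivative of $\mathrm{MR}_a$ is $\sum_cP_a(c)\dot M_{ac}/P_a(X=1)$. If some $\dot M_{ac}\ne0$, this is nonzero for almost all stratum weights. It remains to find a kernel vector with some $\dot M_{ac}\neq0$.

*Case 1: all $q_a\le J$, and $Q>(K-r)J$.* The kernel has dimension at least $Q+(r-K)J$. Its vectors with $\dot g=0$ satisfy $\dot\Gamma_c(s_a(c))=0$ in every cell. Point evaluations span the dual of $\mathcal V$, so by (F1) these vectors generically form a space of dimension $J\max(r-K,0)$. This is smaller than $Q+(r-K)J$, because $Q>(K-r)J$ and $Q\ge1$. Thus some kernel vector has $\dot g_a\ne0$ for some $a$.

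No nonzero linear form $\langle b,t\rangle+\langle b',n\rangle$ vanishes on $S_\Gamma$. Indeed, the lines (6) force $b$ and $b'$ to be constant, and then $bs+b'=0$ for all $s$. Since $\alpha_y>0$ and $\beta_y<1$, the form (8) is nonzero whenever $\dot g_a\neq0$. The functionals (8) therefore span the dual of the tangent space of $G_a$ as $T$ varies over $S_\Gamma$. As $q_a\le J$, facts (F1) and (F2) show that $\dot M_{a1},\dots,\dot M_{aJ}$ generically have rank $q_a$. One of them is nonzero on our kernel vector.

*Case 2: $q_a>J$ for some $a$.* Vary only $g_a$. We first exhibit a table at which $\dot F_{a1}$ and $\dot M_{a1}$ are independent functionals.

- If the class allows outcome dependence, take $\Gamma_1=0$ and a positive table in $S_{\Gamma_1}$. The direction $(\dot u,\dot v)=(0,1)$ gives $\dot F=0$ and $\dot M>0$. The direction $(0,\mathbf 1_y)$, with $y\ne m$, gives $\dot F\neq0$.
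- Otherwise the class is outcome-blind with $q_a=2$. Take $\Gamma_1=\Gamma_0$ and $s=1/2$. The direction $(1,0)$ gives $\dot F=0$ and $\dot M>0$, while $(0,1)$ gives $\dot F=1/4$.

Since $J+1\le q_a$, Lemma 3 lets us choose the other strata so that $\dot M_{a1},\dot F_{a1},\dots,\dot F_{aJ}$ are independent. By (F1), they are independent for almost every $\omega$. Some direction then annihilates every $\dot F_{ac}$ but not $\dot M_{a1}$. This proves (b). ∎

### A.5 Proof for Theorem 3

**Part (a).** The residuals in (3) are the functions $F_i$, with $g_a$ the inverse of the candidate rule. The empirical tables converge almost surely. The true parameter is eventually feasible, and the objective there tends to zero. By compactness, every limit point of the minimizers is a root. Step 4 of Appendix A.4 shows that the root is unique, which gives consistency.

By Step 2, the Jacobian $DF$ has full column rank at this root. The derivative in $\xi$ of the first-order condition $DF^\top F=0$ is then the invertible matrix $DF^\top DF$. By the implicit function theorem, the minimizer is eventually a smooth function of the empirical tables. The multinomial central limit theorem and the delta method give the claim.

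**Part (b).** At the true $w$, the empirical regression residual in stratum $c$ is
$$\hat d_1(1-w_2\hat p_2)-\hat d_2(1-w_1\hat p_1).$$
Write $\Delta$ for estimation error. By Lemma 1, this residual equals
$$(1-s_2)(\Delta d_1+\theta w_1\Delta p_1)-(1-s_1)(\Delta d_2+\theta w_2\Delta p_2)+o_p(N^{-1/2}).$$
To first order, $\Delta d_a+\theta w_a\Delta p_a$ is the centered cell average of the variable that defines $\sigma_{ac}^2$. After multiplication by $\sqrt N$, the residuals are therefore asymptotically independent and normal, with variances $V_c$.

Weighted least squares then has limiting covariance $(\sum_cW(c)W(c)^\top/V_c)^{-1}$. By (4), its first diagonal entry is
$$\frac{w_1^2\|R_2\|^2}{\|R_1\|^2\|R_2\|^2-\langle R_1,R_2\rangle^2}=\frac{w_1^2}{\|R_1\|^2\sin^2\varphi}.$$
If $w_2$ is known, only the first regressor remains, and the variance is $w_1^2/\|R_1\|^2$. ∎
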